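\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}

\title[Fluctuations of circulant matrices under two moments]{Fluctuation of eigenvalues of random circulant matrices: two moments and Bargmann--Fock test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

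\begin{document}

\begin{abstract}
Let $C_n$ be the circulant matrix with entries $X_j/\sqrt n$, where the $X_j$ are independent and real, with mean zero, variance one and uniformly integrable squares. We show that $n^{-1/2}\Tr f(C_n)$ converges to $N(0,\sum p!\,a_p^2)$ for every real power series $f(z)=\sum_{p\ge2}a_pz^p$ for which this variance is finite. The condition on $f$ is necessary for Gaussian entries, and for i.i.d.\ entries a second moment is necessary already for $f(z)=z^2$. If the entries also satisfy Doeblin's condition and $f\ne0$, the convergence holds in total variation.
\end{abstract}

\maketitle

\section{Introduction and main results}

Given real random variables $X_0,X_1,\ldots$, the circulant matrix with input sequence $\{X_j/\sqrt n\}$ is
$$
C_n=\frac1{\sqrt n}\big(X_{(j-i)\bmod n}\big)_{i,j=0}^{n-1}.
$$
We identify $\{0,\ldots,n-1\}$ with $\Z_n$ and put $\omega=e^{2\pi i/n}$. The eigenvalues of $C_n$ are $\lambda_k=n^{-1/2}\sum_{j}X_j\omega^{jk}$, $k\in\Z_n$. This article concerns the linear eigenvalue statistic
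$$
S_n(f)=\frac{\Tr f(C_n)-nf(0)}{\sqrt n}=\frac1{\sqrt n}\sum_{k\in\Z_n}\big(f(\lambda_k)-f(0)\big)
$$
for an entire test function $f$.

Under mild conditions the empirical distribution of the $\lambda_k$ converges to the complex Gaussian measure $\gamma$ with density $\pi^{-1}e^{-|z|^2}$, see Meckes \cite{meckes}. Adhikari and Saha \cite{AS17} proved a central limit theorem (CLT) for traces of powers of $C_n$ with Gaussian inputs. In \cite{AS18}, the work closest to ours, they proved the CLT for polynomials without linear term, when the inputs are independent, centred, of variance one, and have uniformly bounded moments of every order. Using Chatterjee's inequality \cite{chatterjee}, they also obtained convergence in total variation for symmetric subgaussian inputs which are smooth functions of Gaussian variables. Later work treats Brownian entries \cite{MS19}, reverse and symmetric circulant matrices \cite{MS20a,MS20b}, more general patterns \cite{KMS}, and entries whose moments grow with $n$ \cite{JR}. To our knowledge, the fluctuation results stated for $C_n$ all use polynomial test functions and moments of all orders. For related results on nonlinear functionals of the periodogram, obtained by Edgeworth expansions, see Fa\"y and Soulier \cite{FS}.

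We remove both restrictions at once. The test functions range over the \emph{Bargmann--Fock space} $\cF$, which consists of the entire functions $f(z)=\sum_{p\ge0}a_pz^p$ with
$$
\|f\|^2=\int_\C|f|^2\,d\gamma=\sum_{p\ge0}p!\,|a_p|^2<\infty .
$$
Our two conditions on the inputs are
\begin{gather}
X_0,X_1,\ldots\text{ are independent},\qquad \E X_j=0,\qquad \E X_j^2=1,\label{eq:A}\\
\eps(K):=\sup_{j\ge0}\E\big[X_j^2\one_{\{|X_j|>K\}}\big]\longrightarrow0\quad\text{as }K\to\infty.\label{eq:UI}
\end{gather}
For identically distributed inputs, \eqref{eq:UI} follows from \eqref{eq:A}.

\begin{theorem}\label{thm:clt}
Assume \eqref{eq:A} and \eqref{eq:UI}. Let $f(z)=\sum_{p\ge2}a_pz^p$ belong to $\cF$ and have real coefficients. Then, as $n\to\infty$,
$$
\frac{\Tr f(C_n)}{\sqrt n}\stackrel d\longrightarrow N(0,\|f\|^2).
$$
\end{theorem}

For a polynomial $f$ and inputs with bounded moments one has $\E\Tr f(C_n)=O(1)$ by \cite{AS18}, so Theorem \ref{thm:clt} contains \cite[Theorem 1]{AS18}. In our setting $\Tr f(C_n)$ need not be integrable, which is why we do not centre by the mean. A linear term is excluded, as in \cite{AS18}, because $S_n(z)=X_0$. The theorem applies, for instance, to $e^z-1-z$, and to $e^{az^2}-1$ for real $a$ with $|a|<1/2$. Neither the space $\cF$ nor the second moment can be relaxed, in the following sense.

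\begin{proposition}\label{prop:sharp}
In each of the following cases there is no sequence of constants $b_n$ for which $n^{-1/2}\Tr f(C_n)-b_n$ is tight:
\begin{enumerate}
\item[(a)] the $X_j$ are i.i.d.\ $N(0,1)$, and $f\notin\cF$ is entire with real coefficients;
\item[(b)] the $X_j$ are i.i.d.\ with $\E X_0^2=\infty$, and $f(z)=z^2$.
\end{enumerate}
\end{proposition}

\begin{remark}
Condition \eqref{eq:UI} cannot be replaced by Lindeberg's condition. Let the $X_j$ be independent, equal to $\pm(j+1)^{1/3}$ with probability $\frac12(j+1)^{-2/3}$ each, and zero otherwise. Then \eqref{eq:A} and Lindeberg's condition hold. However, $\Tr C_n^2=\sum_{j\in\Z_n}X_jX_{-j}$ equals $X_0^2$ with probability $1-O(n^{-1/3})$.
\end{remark}

A standard way to extend a CLT from a dense class of test functions is to bound the variance by a norm of $f$, see for example \cite{shcherbina}. Here the variance may be infinite, and the norm has to be the limiting standard deviation itself. Our second result provides a substitute, and is the main new ingredient.

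\begin{theorem}\label{thm:ineq}
There is an absolute constant $C$ such that, under \eqref{eq:A} alone, for all $n\ge1$, $f\in\cF$ and $t\ge2$,
$$
\P\big(|S_n(f)|>t\|f\|\big)\le\frac{C}{\log t}.
$$
\end{theorem}

In this generality the order $1/\log t$ is best possible. To see this, take $n=1$, $f(z)=e^{az}-1$ with $a$ large, and $X_0=\pm a$ with probability $1/(2a^2)$ each and zero otherwise. Theorem \ref{thm:ineq} shows in particular that $\Tr C_n^p/\sqrt{n\,p!}$ is tight uniformly in $n$ and $p\ge1$. We do not prove a CLT for growing $p$; for Gaussian inputs and $p=o(\log n/\log\log n)$ there is one in \cite{AS17}.

The proof of Theorem \ref{thm:ineq} writes $f$ as an integral of the exponentials $\lambda\mapsto e^{z\lambda}$. For $|z|$ of size $R$, we suppress large inputs by a product of Bessel function weights. If large inputs matter at scale $R$, the weighted second moment turns out to be exponentially small, and such scales can be summed. The remaining scales are treated together with a single weight.

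We now turn to convergence in total variation.

\begin{definition}\label{def:doeblin}
The inputs satisfy \emph{Doeblin's condition} if there are $\alpha,\tau>0$ and $b_j\in\R$ such that, for all $j$ and all Borel sets $B$,
$$
\P(X_j\in B)\ge\alpha\,\mathrm{Leb}\big(B\cap[b_j-2\tau,b_j+2\tau]\big).
$$
\end{definition}

For identically distributed inputs this asks only for a component with a density bounded below on some interval. Atoms, asymmetry and heavy tails are allowed.

\begin{theorem}\label{thm:tv}
In the setting of Theorem \ref{thm:clt}, suppose that $f\neq0$ and that the inputs satisfy Doeblin's condition. Then $n^{-1/2}\Tr f(C_n)$ converges to $N(0,\|f\|^2)$ in total variation.
\end{theorem}

\begin{remark}
Theorem \ref{thm:tv} covers the inputs of \cite[Theorem 4]{AS18}, normalized to variance one as in its proof. These have the form $u(Z)$ with $Z\sim N(0,1)$, $|u'|\le c_1$ and $|u''|\le c_2$. The Poincar\'e inequality gives $\E u'(Z)^2\ge1$. Hence $|u'|\ge1/4$ on an interval whose length and position are controlled by $c_1$ and $c_2$, and Doeblin's condition follows. For polynomials of bounded degree, total variation invariance principles under stronger moment assumptions are due to Nourdin and Poly \cite{NP} and to Bally and Caramellino \cite{BC}.
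\end{remark}

Section \ref{sec:clt} derives Theorem \ref{thm:clt} from Theorem \ref{thm:ineq} and proves Proposition \ref{prop:sharp}. Section \ref{sec:ineq}, which is independent of it, proves Theorem \ref{thm:ineq}. Section \ref{sec:tv} proves Theorem \ref{thm:tv}. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one tending to zero in probability.

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

For $p\ge1$ and $r\in\Z_n$ let
$$
F_{p,r}(X)=n^{(1-p)/2}\sum_{i_1+\cdots+i_p=r}X_{i_1}\cdots X_{i_p},
$$
with indices and addition in $\Z_n$. Let $H_{p,r}(X)$ be the same expression restricted to distinct indices. Then
\begin{equation}\label{eq:trace}
\lambda_k^p=n^{-1/2}\sum_rF_{p,r}(X)\omega^{rk},\qquad S_n(z^p)=F_{p,0}(X).
\end{equation}
For a multilinear polynomial $Q=\sum_Sc_S\prod_{i\in S}x_i$ put $\mathrm{Inf}_i(Q)=\sum_{S\ni i}c_S^2$. The equation $i_1+\cdots+i_p=r$ has $n^{p-1}$ solutions. For fixed $p\ge2$, $O(n^{p-2})$ of them have a repeated index or contain a given index. Therefore, under \eqref{eq:A} and uniformly in $r$ and $i$,
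\begin{equation}\label{eq:inf}
\E H_{p,r}(X)^2=p!+O(1/n),\qquad \mathrm{Inf}_i(H_{p,r})=O(1/n)\qquad(p\ge2).
\end{equation}

We use the following invariance principle, whose qualitative form goes back to Rotar' \cite{rotar}.

\begin{result}[{\cite[Theorem 2.1]{MOO}}]\label{res:moo}
Let $X_i$ be independent with $\E X_i=0$, $\E X_i^2=1$ and $\E|X_i|^3\le\beta$, and let $G_i$ be i.i.d.\ $N(0,1)$. If $Q$ is a real multilinear polynomial of degree $d$ with $\sum_{|S|>0}c_S^2=1$ and $\max_i\mathrm{Inf}_i(Q)\le\delta$, then
$$
\sup_t\big|\P(Q(X)\le t)-\P(Q(G)\le t)\big|=O\big(d\beta^{1/3}\delta^{1/(8d)}\big).
$$
\end{result}

The next lemma removes repeated indices. Isolating the multilinear part of a trace and then truncating is also the way traces of i.i.d.\ matrices with two moments are handled in \cite{BCG}.

\begin{lemma}\label{lem:diag}
Assume \eqref{eq:A} and \eqref{eq:UI}, and let $\Omega_n=\{\max_{j<n}|X_j|\le\sqrt n\}$. Then $\P(\Omega_n)\to1$, and for fixed $p$,
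$$
\max_r\E\big[|F_{p,r}(X)-H_{p,r}(X)|\one_{\Omega_n}\big]\longrightarrow0 .
$$
If the $X_j$ are random signs, then $\max_r\E|F_{p,r}(X)-H_{p,r}(X)|^2=O(1/n)$.
\end{lemma}

We first show how the theorem follows.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $P=\sum_{p=2}^da_pz^p\ne0$ be a real polynomial and $Q=\sum_{p=2}^da_pH_{p,0}$. By \eqref{eq:trace} and Lemma \ref{lem:diag},
\begin{equation}\label{eq:SQ}
S_n(P)=Q(X)+o_P(1).
\end{equation}
For standard Gaussian inputs $G$, the $\lambda_k$ with $0<k<n/2$ are i.i.d.\ with law $\gamma$, $\lambda_{n-k}=\overline{\lambda_k}$, and the one or two remaining eigenvalues are $N(0,1)$. Under $\gamma$ the function $2\re P$ has mean zero and variance $2\|P\|^2$. The classical CLT and \eqref{eq:SQ} give $Q(G)\stackrel d\to N(0,\|P\|^2)$.

Let $X_j^K$ be $X_j\one_{\{|X_j|\le K\}}$, centred and scaled to variance one. For large $K$ these variables are bounded uniformly in $j$. So \eqref{eq:inf} and Result \ref{res:moo} give $Q(X^K)\stackrel d\to N(0,\|P\|^2)$. By \eqref{eq:UI}, $\delta_K=\sup_j(1-\E X_jX_j^K)\to0$ as $K\to\infty$, and
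$$
\E\big(Q(X)-Q(X^K)\big)^2=2\sum_Sc_S^2\Big(1-\prod_{j\in S}\E X_jX_j^K\Big)\le2d\,\delta_K\sum_Sc_S^2 .
$$
Since $\sum_Sc_S^2\to\|P\|^2$, letting $n\to\infty$ and then $K\to\infty$ proves the theorem for polynomials.

Now let $f_d$ be the Taylor polynomial of $f$ of degree $d$. Then $\|f-f_d\|\to0$, so Theorem \ref{thm:ineq} gives
$$
\lim_{d\to\infty}\sup_n\P\big(|S_n(f)-S_n(f_d)|>\delta\big)=0\qquad\text{for every }\delta>0.
$$
As $S_n(f_d)\stackrel d\to N(0,\|f_d\|^2)$ and $\|f_d\|\to\|f\|$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
We have $\P(\Omega_n^c)\le\eps(\sqrt n)\to0$. Put $x_j=X_j/\sqrt n$. Grouping equal indices writes $F_{p,r}-H_{p,r}$ as a sum of boundedly many terms
$$
V=\sqrt n\sum x_{j_1}\cdots x_{j_a}\,x_{i_1}^{m_1}\cdots x_{i_b}^{m_b},\qquad a\ge0,\quad b\ge1,\quad 2\le m_t\le p.
$$
The sum is over distinct indices with $j_1+\cdots+j_a+m_1i_1+\cdots+m_bi_b=r$. Once all indices but one are fixed, the last has at most $p$ values.

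Let $1\le K\le\sqrt n$. Define $V'$ and $V''$ by inserting in the sum, respectively, the factors
$$
\chi'=\prod_t\one_{\{|X_{i_t}|\le K\}},\qquad\chi''=\prod_t\one_{\{|X_{i_t}|\le\sqrt n\}}-\chi'.
$$
Then $V=V'+V''$ on $\Omega_n$. For fixed $i_1,\ldots,i_b$ we have $\E[\chi''\prod_t|x_{i_t}|^{m_t}]\le b\,\eps(K)n^{-b}$. If $a\ge1$, the sum of $x_{j_1}\cdots x_{j_a}$ over the admissible $j$'s is independent of the $X_{i_t}$ and has second moment at most $a!/n$. If $a=0$, there are at most $pn^{b-1}$ tuples. In both cases $\E|V''|\le C_p\,\eps(K)$.

Next expand $\E V'^2$. A pair of tuples contributes zero unless every $j$-index of the second tuple occurs in the first. There are at most $C_p\,n^{a+b-1}n^{b-1}$ such pairs. By the Cauchy--Schwarz inequality each contributes at most $n\cdot n^{-a}(K^2/n)^{2b}$. Hence $\E V'^2\le C_pK^{4b}/n$. Let $n\to\infty$ and then $K\to\infty$. For random signs take $K=1$, so that $V=V'$.
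\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We recall a classical fact: if $\xi_i$ are i.i.d.\ and $m^{-1/2}\sum_{i\le m}\xi_i-b_m$ is tight, then $\E\xi_1^2<\infty$. Indeed, let $\chi\ge0$ be the characteristic function of $\xi_1-\xi_2$. Tightness gives $t>0$ with $\chi(t/\sqrt m)^m\ge1/2$ for all $m$. So $m(1-\chi(t/\sqrt m))\le\log2$, and Fatou's lemma gives $\E(\xi_1-\xi_2)^2<\infty$.

Take $n=2m+1$. In case (a), $\Tr f(C_n)=f(\lambda_0)+\sum_{k=1}^m2\re f(\lambda_k)$, where $\lambda_0\sim N(0,1)$ and the summands are i.i.d. Integration in polar coordinates gives $\int(\re f)^2d\gamma=a_0^2+\frac12\sum_{p\ge1}p!\,a_p^2=\infty$. In case (b), $\Tr C_n^2=X_0^2+2\sum_{j=1}^mX_jX_{n-j}$, and the summands are again i.i.d.\ with infinite second moment.
\end{proof}

\section{Proof of Theorem \ref{thm:ineq}}\label{sec:ineq}

In this section only \eqref{eq:A} is assumed. All constants are positive and absolute, and $C,c$ may change from line to line. For real $y$ define
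$$
I(y)=\frac1{2\pi}\int_0^{2\pi}e^{2y\cos\theta}d\theta=\sum_{m\ge0}\frac{y^{2m}}{m!^2},\qquad\psi=\log I,\qquad h(y)=\min(y^2,|y|).
$$
We need four elementary estimates:
\begin{align}
&0\le\psi(y)-\psi(sy)\le2(1-s)h(y)&&(0\le s\le1),\label{eq:p1}\\
&\psi(y)\le y^2-\delta_0h(y)^2&&\text{for some }\delta_0>0,\label{eq:p2}\\
&I(y)\ge c\,|y|^{-1/2}e^{2|y|}&&(|y|\ge1),\label{eq:p3}\\
&\Big|\frac{e^{uy}}{I(y)}-1-uy-\Big(\frac{u^2}2-1\Big)y^2\Big|\le C|y|h(y)&&(u\in\C,\ |u|\le2).\label{eq:p4}
\end{align}
For $y\ge0$ the integral gives $I'\le2I$ and the series gives $0\le I'\le2yI$. This proves \eqref{eq:p1}. The ratio $(y^2-\psi(y))/h(y)^2$ is continuous and positive for $y\ne0$, with limits $1/4$ at zero and $1$ at infinity. This proves \eqref{eq:p2}. For \eqref{eq:p3}, take $y\ge1$ and integrate only over $0\le\theta\le y^{-1/2}$. Finally \eqref{eq:p4} follows from Taylor's formula if $|y|\le1$, and from \eqref{eq:p3} otherwise.

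For a scale $R\ge1$ put $y_j=RX_j/\sqrt n$ and
$$
\Psi=\sum_{j\in\Z_n}\psi(y_j),\qquad W=e^{\E\Psi-\Psi},\qquad\Delta=\Delta(R)=\sum_{j\in\Z_n}\E h(y_j)^2 .
$$
Since $h(y)^2=y^2\min(y^2,1)$, the function $\Delta(R)/R^2$ is nondecreasing and at most $1$. By \eqref{eq:p2}, $\E\Psi\le R^2$. By \eqref{eq:p1} with $s=0$, $\var\Psi\le4\Delta$. So for any random variable $\xi\ge0$ and $u,t>0$, the inequalities of Chebyshev and Markov give
\begin{equation}\label{eq:markov}
\P(\xi>t)\le\frac{4\Delta}{u^2}+\frac{e^u}{t}\,\E[W\xi].
\end{equation}
Let $M_j(u)=\E[e^{uy_j}/I(y_j)]$. By \eqref{eq:p4}, for $|u|\le2$,
\begin{equation}\label{eq:M}
M_j(u)=1+\Big(\frac{u^2}2-1\Big)\frac{R^2}n+O\big(\E|y_j|h(y_j)\big)=1+O\Big(\frac{R^2}n\Big).
\end{equation}

For $g\in L^2(\gamma)$, with norm $\|g\|$, define
$$
g^\sharp(\lambda)=\int g(z)(e^{z\lambda}-1)\,d\gamma(z).
$$
If $f\in\cF$ and $g(z)=f(\bar z)$, orthogonality of the monomials gives $g^\sharp=f-f(0)$. By the Cauchy--Schwarz inequality,
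\begin{align}
|g^\sharp(\lambda)|&\le e^{|\lambda|^2/2}\|g\|,\label{eq:point}\\
|g^\sharp(\lambda)|&\le2e^{-s^2/4}\|g\|\quad\text{if $g=0$ on $\{|z|<s\}$ and $|\lambda|\le s/4$}.\label{eq:far}
\end{align}
For \eqref{eq:far} we used that $|e^{z\lambda}-1|\le e^{|z|^2/4}$ when $|z|\ge 4|\lambda|$.

The proof rests on two lemmas. The first controls small sets of eigenvalues.

\begin{lemma}\label{lem:max}
There is $C_1\ge1$ such that for $r\ge1$ and every nonrandom $J\subset\Z_n$ with $|J|\le e^{r^2}$,
$$
\P\big(|\lambda_k|>C_1r\text{ for some }k\in J\big)\le C/r^2 .
$$
\end{lemma}

\begin{lemma}\label{lem:main}
There are $q,\delta_1,\delta_2\in(0,1)$ with the following property. Let $R\ge1$ and $R^4\le\delta_1n$, and put
$$
\mathbb D=\{|z|\le qR\},\qquad\mathbb A=\{q^2R\le|z|\le qR\}.
$$
Then there is a nonrandom set $\cG\subset\Z_n$ with $|\cG^c|\le CR^4$ such that, with $T(g)=n^{-1/2}\sum_{k\in\cG}g^\sharp(\lambda_k)$,
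\begin{enumerate}
\item[(i)] $\E[W|e^{z\lambda_k}|^2]\le e^{1+|z|^2}$ for $k\in\cG$ and $z\in\mathbb A$;
\item[(ii)] $\E[W|T(g)|^2]\le Ce^{C\Delta}\|g\|^2$ if $g$ vanishes outside $\mathbb D$;
\item[(iii)] $\E[W|T(g)|^2]\le Ce^{-\delta_2\Delta}\|g\|^2$ if $g$ vanishes outside $\mathbb A$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Let $\|f\|=1$. It is enough to show that, for all $K$ larger than an absolute constant $K_0$,
\begin{equation}\label{eq:goal}
\P\big(|S_n(f)|>e^{CK}\big)\le C/K .
\end{equation}
If $n\le e^K$, this follows from \eqref{eq:point} and Lemma \ref{lem:max} with $J=\Z_n$ and $r=\sqrt K$. So let $n>e^K$.

Put $R_m=q^{-m}$ and $\Delta_m=\Delta(R_m)$. Let $M$ be the least integer with $qR_M\ge4C_1\sqrt{\log n}$. Then $R_M\le C\sqrt{\log n}$. For $K_0$ large, Lemma \ref{lem:main} therefore applies at each of the scales $R_0,\ldots,R_M$. Denote its sets by $\cG_m$.

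Let $m_0$ be the largest $m\in\{0,\ldots,M\}$ with $\Delta_m\le K$. It exists because $\Delta_0\le1$. By the monotonicity of $\Delta(R)/R^2$,
\begin{equation}\label{eq:geom}
R_m^2\ge\Delta_m\ge Kq^{-2(m-m_0-1)}\qquad(m_0<m\le M).
\end{equation}
Split $g(z)=f(\bar z)$ as $g=\sum_{m=m_0}^Mg_m+g_\infty$. Here $g_{m_0}$ is the restriction of $g$ to $\{|z|\le qR_{m_0}\}$, $g_m$ is the restriction to $\{q^2R_m<|z|\le qR_m\}$ for $m>m_0$, and $g_\infty$ is the restriction to $\{|z|>qR_M\}$. Then
$$
S_n(f)=\sum_{m=m_0}^M(T_m+T_m')+n^{-1/2}\sum_kg_\infty^\sharp(\lambda_k),
$$
where $T_m$ and $T_m'$ are the sums of $n^{-1/2}g_m^\sharp(\lambda_k)$ over $\cG_m$ and over $\cG_m^c$.

\emph{The exterior.} By Lemma \ref{lem:max}, $\max_k|\lambda_k|\le C_1\sqrt{\log n}$ outside an event of probability $C/\log n\le C/K$. When this bound holds, \eqref{eq:far} shows that the last term is at most $2$ in modulus.

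\emph{The annuli.} Let $m_0<m\le M$. Apply \eqref{eq:markov} to $|T_m|^2$ with $u=\delta_2\Delta_m/4$. By Lemma \ref{lem:main}(iii),
$$
\P\big(|T_m|>e^{-\delta_2\Delta_m/4}\big)\le C/\Delta_m .
$$
As $R_m^2\ge K_0$ is large, Lemma \ref{lem:max} applies to $J=\cG_m^c$ with $r=q^2R_m/(4C_1)$. Together with \eqref{eq:far}, it gives $|T_m'|\le CR_m^4e^{-q^4R_m^2/4}$ outside an event of probability $C/R_m^2$. By \eqref{eq:geom}, $\sum_{m>m_0}(|T_m|+|T_m'|)\le C$ outside an event of probability $C/K$.

\emph{The disc.} By Lemma \ref{lem:main}(ii) and \eqref{eq:markov} with $u=K$, we have $|T_{m_0}|\le e^{CK}$ outside an event of probability $C/K$. Also $|\cG_{m_0}^c|\le C\log^2n$, so Lemma \ref{lem:max} applies to this set with $r=\sqrt{\log n}/(2C_1)$. Outside an event of probability $C/\log n$, \eqref{eq:point} then gives $|T_{m_0}'|\le Cn^{-1/2+1/8}\log^2n\le C$.

Adding the three parts proves \eqref{eq:goal}.
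\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:max}]
Take $R=r$. For $v\in\{\pm1,\pm i\}$, \eqref{eq:M} gives
$$
\E\big[e^{-\Psi}e^{2r\re(v\lambda_k)}\big]=\prod_jM_j\big(2\re(v\omega^{jk})\big)\le e^{Cr^2}.
$$
If $|\lambda_k|>C_1r$, then $2\re(v\lambda_k)>C_1r$ for one of the four values of $v$. Moreover $\P(\Psi>2r^2)\le4/r^2$. So the probability in question is at most $4/r^2+4e^{(3+C-C_1)r^2}$, and we take $C_1=C+4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Fix $q<1$ so close to $1$ that $\delta_3:=\delta_0q^8-2(1-q^2)^2>0$. By \eqref{eq:M} we can fix $\delta_1$ so small that $|M_j(u)-1|\le1/2$ for $|u|\le2$. Throughout, $z,w\in\mathbb D$ and $\rho=\max(1,|z|,|w|)\le R$.

\emph{Step 1: expansion of the weighted moments.} Write
$$
L_j(u)=\log M_j(u)=\sum_{m\ge0}c_{j,m}(u/2)^m,\qquad\hat c_m(r)=\sum_jc_{j,m}\omega^{jr}.
$$
The $c_{j,m}$ are real. Put $e_j=\E|y_j|h(y_j)+R^4/n^2$. By \eqref{eq:M}, $L_j(u)=(u^2/2-1)R^2/n+O(e_j)$ on $|u|\le2$. Cauchy's estimates give, uniformly in $m\ge1$,
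\begin{equation}\label{eq:coef}
|c_{j,m}|\le CR^2/n,\qquad\big|c_{j,m}-2R^2n^{-1}\one_{\{m=2\}}\big|\le Ce_j .
\end{equation}
Since $(\E|y_j|h(y_j))^2\le R^2n^{-1}\E h(y_j)^2$, we also have
\begin{equation}\label{eq:e}
\sum_je_j\le\Big(n\sum_je_j^2\Big)^{1/2}\le2(R\sqrt\Delta+1).
\end{equation}
Let $\|\cdot\|_2$ be the unnormalized norm of $\ell^2(\Z_n)$. By Parseval's identity,
\begin{equation}\label{eq:pars}
\|\hat c_m\|_2\le CR^2\quad(m\ge1),\qquad\|\hat c_1\|_2\le C(R\sqrt\Delta+1).
\end{equation}

Let $Z=\E W$ and $N_{kl}(z,w)=\E[We^{z\lambda_k}\overline{e^{w\lambda_l}}]$. By independence,
\begin{align}
N_{kl}(z,w)&=\exp\Big(\E\Psi+\sum_jL_j\big((z\omega^{jk}+\bar w\omega^{-jl})/R\big)\Big)\nonumber\\
&=Z\exp\bigg(\sum_{a+b\ge1}\binom{a+b}a\Big(\frac z{2R}\Big)^a\Big(\frac{\bar w}{2R}\Big)^b\hat c_{a+b}(ak-bl)\bigg),\label{eq:N}
\end{align}
where $a,b\ge0$. Let $B_k(z)$ be the sum of the terms with $b=0$, and $D_{kl}=D_{kl}(z,w)$ the sum of those with $a,b\ge1$. With $\alpha_k=e^{B_k(z)}$ and $\alpha_l'=\overline{e^{B_l(w)}}$,
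\begin{equation}\label{eq:fact}
N_{kl}(z,w)=Z\alpha_k\alpha_l'e^{D_{kl}},\qquad\E[We^{z\lambda_k}]=Z\alpha_k .
\end{equation}
Put $\beta_{ab}=\binom{a+b}a(q/2)^{a+b}$, so that $\sum_{a,b}(1+a+b)\beta_{ab}\le C$. The coefficient of $\hat c_{a+b}$ in \eqref{eq:N} has modulus at most $\beta_{ab}$. If $a+b\ge2$, its modulus is also at most $C(\rho/R)^2\beta_{ab}$.

\emph{Step 2: the set $\cG$ and bounds on $B$ and $D$.} Define
$$
\Gamma_k=\sum_{a\ne b}\beta_{ab}\big|\hat c_{a+b}((a-b)k)\big|,\qquad\cG=\{k:\Gamma_k\le1\}.
$$
Multiplication by an integer $a\ne0$ is at most $|a|$-to-one on $\Z_n$. So \eqref{eq:pars} gives $\|\Gamma\|_2\le CR^2$, and hence $|\cG^c|\le CR^4$. We may assume that $\cG$ is not empty. For $k\in\cG$ we have $|B_k(z)|\le\Gamma_k\le1$. We claim that
\begin{equation}\label{eq:BD}
\begin{gathered}
\|B(z)\|_2\le C\rho^2(1+\sqrt\Delta),\qquad\|D\|_{\rm op}\le C\rho^2,\\
|D_{kl}|\le C(\rho\sqrt\Delta+1)\quad(k\ne l).
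\end{gathered}
\end{equation}
The first bound follows from \eqref{eq:pars}, on treating the term $a=1$ separately. For the second, the matrix $(\hat c_{a+b}(ak-bl))_{k,l}$ is the product of $(\omega^{ajk})_{k,j}$, $\mathrm{diag}(c_{j,a+b})$ and $(\omega^{-bjl})_{j,l}$. These have operator norms at most $\sqrt{an}$, $CR^2/n$ and $\sqrt{bn}$, and we sum over $a,b\ge1$. For the third, $\sum_j\omega^{j(k-l)}=0$ when $k\ne l$. So \eqref{eq:coef} gives $|\hat c_{a+b}(ak-bl)|\le C\sum_je_j$ for all $a,b\ge1$, and \eqref{eq:e} applies.

\emph{Step 3: the diagonal.} Let $k\in\cG$ and $s=|z|/R$. Take $l=k$ and $w=z$ in \eqref{eq:N}. The terms with $a\ne b$ add up to at most $\Gamma_k\le1$ in modulus. The terms with $a=b$ are those which survive averaging over the argument of $z$. Using $L_j\le M_j-1$ on $[-2,2]$, we obtain
\begin{align*}
\log N_{kk}(z,z)&\le1+\E\Psi+\sum_j\frac1{2\pi}\int_0^{2\pi}L_j(2s\cos\theta)\,d\theta\\
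&\le1+\sum_j\E\Big[\frac{I(sy_j)}{I(y_j)}-1+\psi(y_j)\Big].
\end{align*}
With $d_j=\psi(y_j)-\psi(sy_j)\ge0$, the expression in brackets equals $e^{-d_j}-1+d_j+\psi(sy_j)$, which is at most $d_j^2/2+\psi(sy_j)$. Now use \eqref{eq:p1}, \eqref{eq:p2} and $h(sy)\ge s^2h(y)$:
\begin{equation}\label{eq:key}
\log N_{kk}(z,z)\le1+|z|^2+\big(2(1-s)^2-\delta_0s^4\big)\Delta .
\end{equation}
The coefficient of $\Delta$ is at most $2$ on $\mathbb D$ and at most $-\delta_3$ on $\mathbb A$. This proves (i). Taking $z=0$ also gives $Z\le e^{1+2\Delta}$.

\emph{Step 4: the covariance kernel.} We have
$$
\E[W|T(g)|^2]=\iint g(z)\overline{g(w)}\,\mathcal K(z,w)\,d\gamma(z)d\gamma(w),
$$
where $\mathcal K(z,w)=n^{-1}\sum_{k,l\in\cG}\E[W(e^{z\lambda_k}-1)\overline{(e^{w\lambda_l}-1)}]$. By \eqref{eq:fact},
$$
\mathcal K(z,w)=\frac Zn\sum_{k,l\in\cG}\Big[(\alpha_k-1)(\alpha_l'-1)+\alpha_k\alpha_l'D_{kl}+\alpha_k\alpha_l'\big(e^{D_{kl}}-1-D_{kl}\big)\Big].
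$$
On $\cG$ we have $e^{-1}\le|\alpha_k|\le e$ and $|\alpha_k-1|\le e|B_k(z)|$, and similarly for $\alpha'$. By \eqref{eq:BD}, the first term contributes at most $CZ\|B(z)\|_2\|B(w)\|_2\le CZ\rho^4(1+\Delta)$. The second contributes at most $CZ\|D\|_{\rm op}\le CZ\rho^2$. In the third, the indices $k=l$ contribute at most $\max_{k\in\cG}|N_{kk}(z,w)|+CZ\rho^2$. For $k\ne l$ we use
$$
|e^x-1-x|\le|x|^2\max(1,|e^x|),\qquad\sum_{k,l}|D_{kl}|^2\le n\|D\|_{\rm op}^2\le Cn\rho^4 .
$$
Altogether, with $\phi=e^{-(|z|^2+|w|^2)/2}$,
\begin{equation}\label{eq:K}
\phi\,|\mathcal K(z,w)|\le E_1+C\rho^4(1+\Delta)E_2,
\end{equation}
where
$$
E_1=\phi\max_{k\in\cG}|N_{kk}(z,w)|,\qquad E_2=\phi\Big(Z+\max_{k,l\in\cG,\ k\ne l}|N_{kl}(z,w)|\Big).
$$

\emph{Step 5: decay of the kernel.} Let $v=(z+w)/2\in\mathbb D$. Then $|N_{kk}(z,w)|\le N_{kk}(v,v)$ and $\phi\,e^{|v|^2}=e^{-|z-w|^2/4}$. So \eqref{eq:key} bounds $E_1$. For $E_2$ we use \eqref{eq:fact}, the last bound in \eqref{eq:BD} and $Z\le e^{1+2\Delta}$. This gives
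\begin{equation}\label{eq:E}
E_1\le Ce^{2\Delta-|z-w|^2/4},\qquad E_2\le Ce^{2\Delta+C\rho\sqrt\Delta-\rho^2/2}\le Ce^{C\Delta-\rho^2/4}.
\end{equation}
Since $|z-w|\le2\rho$, \eqref{eq:K} yields $\phi|\mathcal K|\le Ce^{C\Delta-c|z-w|^2}$ on $\mathbb D\times\mathbb D$.

Now let $z,w\in\mathbb A$. By the Cauchy--Schwarz inequality,
$$
|N_{kl}(z,w)|^2\le N_{kk}(z,z)N_{ll}(w,w),\qquad|Z\alpha_k|^2\le ZN_{kk}(z,z).
$$
For $k\in\cG$ the second inequality gives $Z\le e^2N_{kk}(z,z)$, and likewise with $w$. Hence \eqref{eq:key} gives $E_1,E_2\le Ce^{-\delta_3\Delta}$. Take the geometric mean of this bound and \eqref{eq:E}, with a sufficiently small absolute weight on \eqref{eq:E}. The result is
$$
E_1\le Ce^{-\delta_3\Delta/2-c|z-w|^2},\qquad E_2\le Ce^{-\delta_3\Delta/2-c\rho^2}.
$$
Thus $\phi|\mathcal K|\le Ce^{-\delta_2\Delta-c|z-w|^2}$ on $\mathbb A\times\mathbb A$, with $\delta_2=\delta_3/4$.

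Finally, the function $G(z)=|g(z)|e^{-|z|^2/2}$ has squared norm $\pi\|g\|^2$ for planar Lebesgue measure. By Young's convolution inequality, the Lebesgue integral of $G(z)G(w)e^{-c|z-w|^2}$ is at most $C\|g\|^2$. This proves (ii) and (iii).
\end{proof}

The treatment of $E_1$ is a form of the known principle that embeddings of $\cF$ can be tested on reproducing kernels, see \cite[Chapter 3]{zhu}.

\section{Proof of Theorem \ref{thm:tv}}\label{sec:tv}

We split off a smooth component from each input, as is done in \cite{BC}. We then move these components in a direction along which $S_n(f)$ grows at an almost constant rate. Averaging over such a shift is the idea of the superstructure method of Davydov, see \cite{DLS}. From now on constants may depend on $f$, $\alpha$ and $\tau$.

Let $Y$ be a random sign, and let $U$ be independent of $Y$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Then $b_j+\tau(Y+U)$ lies in $[b_j-2\tau,b_j+2\tau]$ and has density at most $1/(2\tau)$. Put $\vartheta=2\alpha\tau\le1/2$. By Definition \ref{def:doeblin}, the law of $X_j$ dominates $\vartheta$ times the law of this variable. We may therefore assume that
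$$
X_j=\eps_j(b_j+\tau Y_j+\tau U_j)+(1-\eps_j)V_j .
$$
Here all the variables on the right are independent, $\eps_j$ is Bernoulli with mean $\vartheta$, and $(Y_j,U_j)$ is a copy of $(Y,U)$. From now on $Y$ and $U$ denote the vectors $(Y_j)$ and $(U_j)$. Note that $\E X_jY_j=\beta:=\vartheta\tau$ for every $j$.

Fix $p\ge2$ with $a_p\ne0$ and let $m=p-1$. Define
$$
v_j=n^{-1/2}\eps_jH_{m,-j}(Y),\qquad\mu_k=\sum_jv_j\omega^{jk},\qquad\varphi_n(t)=\frac1{\sqrt n}\sum_kf\Big(\lambda_k+\frac{t\mu_k}{\sqrt n}\Big).
$$
Thus $\varphi_n(t)$ is the statistic $S_n(f)$ for the input $X+tv$. In particular it is real for real $t$.

\begin{lemma}\label{lem:slope}
Let $\kappa=p!\,a_p\vartheta\beta^{p-1}\ne0$. Then $\sup_{0\le t\le1}|\varphi_n'(t)-\kappa|=o_P(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Let $\Phi(u)=\prod_j\cos(\pi u_j/2)\one_{\{|u_j|\le1\}}$ be the square root of the density of $U$. It belongs to $H^1(\R^n)$, and its partial derivatives are orthogonal in $L^2$ with norm $\pi/2$. So for $x\in\R^n$,
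$$
d_{TV}(U+x,U)\le\|\Phi(\cdot-x)-\Phi\|_{L^2}\le\|x\cdot\nabla\Phi\|_{L^2}=\tfrac\pi2\|x\|_2 .
$$
Condition on all the $\eps_j$, $Y_j$ and $V_j$. Then $v$ is fixed, and replacing $X$ by $X+tv$ amounts to replacing $U$ by $U+tv/\tau$. Since $\E\|v\|_2^2\le m!$, we get $d_{TV}(\varphi_n(t),S_n(f))\le Ct$ for $t\ge0$. Let $0<\delta\le1$ and let $T$ be uniform on $[0,\delta]$, independent of everything else. Then
\begin{equation}\label{eq:tv1}
d_{TV}\big(S_n(f),\varphi_n(T)\big)\le C\delta .
\end{equation}

Now condition on everything except $T$, and suppose that $|\varphi_n'-\kappa|\le\eta|\kappa|$ on $[0,1]$ with $0<\eta<1$. Then $\varphi_n$ is monotone, and $\varphi_n(T)$ has density at least $1/((1+\eta)|\kappa|\delta)$ between $\varphi_n(0)$ and $\varphi_n(0)+(1-\eta)\kappa\delta$. So its law is within $2\eta$ of that of $\varphi_n(0)+\kappa T$. By Lemma \ref{lem:slope},
\begin{equation}\label{eq:tv2}
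d_{TV}\big(\varphi_n(T),S_n(f)+\kappa T\big)\longrightarrow0 .
\end{equation}

Let $\mathcal N\sim N(0,\|f\|^2)$ be independent of $T$. The density of $S_n(f)+\kappa T$ at $x$ is $(|\kappa|\delta)^{-1}$ times the probability that $S_n(f)$ lies between $x-\kappa\delta$ and $x$. By Theorem \ref{thm:clt} and Scheff\'e's lemma, $d_{TV}(S_n(f)+\kappa T,\mathcal N+\kappa T)\to0$. With \eqref{eq:tv1} and \eqref{eq:tv2} this gives
$$
\limsup_{n\to\infty}d_{TV}(S_n(f),\mathcal N)\le C\delta+d_{TV}(\mathcal N+\kappa T,\mathcal N).
$$
The right side tends to zero with $\delta$.
\end{proof}

The derivative $f'$ need not belong to $\cF$. To prove Lemma \ref{lem:slope} we therefore use H\"older's inequality, together with the following two bounds.

\begin{result}[Bonami's inequality, see {\cite[Section 9.1]{odonnell}}]\label{res:bonami}
If $Q$ is a real multilinear polynomial of degree at most $m$ in independent random signs, then $\E Q^4\le9^m(\E Q^2)^2$.
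\end{result}

\begin{lemma}\label{lem:exp}
Under \eqref{eq:A}, $n^{-1}\sum_ke^{3|\lambda_k|^2/4}=O_P(1)$.
\end{lemma}

\begin{proof}
Let $s$ be large and $R=s/q$. Take $\cG$ from Lemma \ref{lem:main} if $R^4\le\delta_1n$, and $\cG=\emptyset$ otherwise. In both cases $|\cG^c|\le Cs^4$. By Lemma \ref{lem:max}, outside an event of probability $C/s^2$ no $k\in\cG^c$ has $|\lambda_k|>s$.

For $k\in\cG$, averaging Lemma \ref{lem:main}(i) over $|z|=s$ gives $\E[WI(s|\lambda_k|)]\le e^{1+s^2}$. By \eqref{eq:p3}, $\E[W\one_{\{|\lambda_k|>s\}}]\le Cse^{-s^2}$. Now \eqref{eq:markov} with $u=s^2/20$ yields
$$
\P\big(\#\{k:|\lambda_k|>s\}>ne^{-0.9s^2}\big)\le C/s^2 .
$$
Apply this to $s_i=1.05^is_0$ for all $i\ge0$, and note that $\frac34(1.05)^2<0.83$. Outside an event of probability $C/s_0^2$, the average in the lemma is at most $e^{3s_0^2/4}+\sum_ie^{-0.07s_i^2}$, which is finite and independent of $n$.
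\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
\emph{Step 1: reduction to monomials.} Given the $\eps_j$, the variable $\mu_k$ is a multilinear form of degree $m$ in $Y$, with coefficients of modulus at most $m!\,n^{-m/2}$. Its conditional second moment is thus at most $m!$. Result \ref{res:bonami}, applied to its real and imaginary parts, gives $\E|\mu_k|^4\le C$. Hence $n^{-1}\sum_k|\mu_k|^4=O_P(1)$ and $\max_k|\mu_k|/\sqrt n=o_P(1)$.

For $g\in\cF$ put $\Lambda_n(g,t)=n^{-1}\sum_kg'(\lambda_k+t\mu_k/\sqrt n)\mu_k$, so that $\varphi_n'(t)=\Lambda_n(f,t)$. The Cauchy--Schwarz inequality for the Taylor series gives $|g'(\zeta)|^2\le\|g\|^2(1+|\zeta|^2)e^{|\zeta|^2}$. So on the event $\max_k|\mu_k|\le\sqrt n$, H\"older's inequality gives
$$
\sup_{0\le t\le1}|\Lambda_n(g,t)|\le C\|g\|\Big(\frac1n\sum_ke^{3|\lambda_k|^2/4}\Big)^{3/4}\Big(\frac1n\sum_k|\mu_k|^4\Big)^{1/4}.
$$
By Lemma \ref{lem:exp} the factor multiplying $\|g\|$ is $O_P(1)$, and it does not depend on $g$. Taking $g=f-f_d$, we see that it suffices to treat the Taylor polynomials $f_d$ with $d\ge p$. For these, the mean value theorem and the same moment bounds give $\sup_{0\le t\le1}|\Lambda_n(f_d,t)-\Lambda_n(f_d,0)|=o_P(1)$.

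Fix $\ell\ge1$ and put $\xi_j=F_{\ell,-j}(X)$ and $\xi_j'=H_{m,-j}(Y)$. In view of \eqref{eq:trace}, it remains to show that
\begin{equation}\label{eq:lln}
\frac1n\sum_k\lambda_k^\ell\mu_k=\frac1n\sum_j\eps_j\xi_j\xi_j'=\vartheta\,m!\,\beta^m\one_{\{\ell=m\}}+o_P(1).
\end{equation}
By Parseval's identity, Lemma \ref{lem:exp} and Result \ref{res:bonami},
\begin{equation}\label{eq:tight}
\frac1n\sum_j\xi_j^2=\frac1n\sum_k|\lambda_k|^{2\ell}=O_P(1),\qquad\frac1n\sum_j(\xi_j')^4=O_P(1).
\end{equation}

\emph{Step 2: replacing $\eps_j$ by $\vartheta$.} For $K\ge1$ let $[x]_K=\max(-K,\min(x,K))$. By Young's inequality,
$$
\big|xy-[x]_K[y]_K\big|\le K^{-1/2}|x|^{3/2}|y|+K^{-1}|x|y^2\le2K^{-1/2}(x^2+y^4).
$$
Put $\Theta_j=[H_{\ell,-j}(X)]_K[H_{m,-j}(Y)]_K$. By \eqref{eq:tight} and Lemma \ref{lem:diag}, $n^{-1}\sum_j|\xi_j\xi_j'-\Theta_j|$ is at most $K^{-1/2}$ times a tight sequence not depending on $K$, plus a term which is $o_P(1)$ for fixed $K$.

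Let $i\ne\pm j$ and $2i\ne0$. This excludes only $O(n)$ pairs. By \eqref{eq:inf}, and since $H_{1,r}(X)=X_r$, setting $X_i=Y_i=0$ changes $\Theta_i\Theta_j$ by $O_K(n^{-1/2})$ in $L^1$. After this change, $(\eps_j-\vartheta)\Theta_i\Theta_j$ is independent of $\eps_i$. Therefore
$$
\E\Big(\frac1n\sum_j(\eps_j-\vartheta)\Theta_j\Big)^2=O_K(n^{-1/2}).
$$
Letting $n\to\infty$ and then $K\to\infty$ gives $n^{-1}\sum_j(\eps_j-\vartheta)\xi_j\xi_j'=o_P(1)$.

\emph{Step 3: the limit.} Let $\eta_k=n^{-1/2}\sum_jY_j\omega^{jk}$. By the last part of Lemma \ref{lem:diag}, \eqref{eq:tight} and Parseval's identity,
$$
\frac1n\sum_j\xi_j\xi_j'=\frac1n\sum_rF_{\ell,r}(X)F_{m,r}(Y)+o_P(1)=\frac1n\sum_k\lambda_k^\ell\,\overline{\eta_k}^{\,m}+o_P(1).
$$
Let $(\zeta,\zeta')$ be a centred, circularly symmetric complex Gaussian pair with $\E|\zeta|^2=\E|\zeta'|^2=1$ and $\E\zeta\overline{\zeta'}=\beta$. If none of $2k,2l,k+l,k-l$ is zero in $\Z_n$, then $(\lambda_k,\eta_k,\lambda_l,\eta_l)$ has exactly the covariance of two independent copies of $(\zeta,\zeta')$. By \eqref{eq:UI} and Lindeberg's theorem, it converges to two such copies along any sequence of such pairs $(k,l)$. Only $O(n)$ pairs are excluded. Computing the mean and the variance, we find that
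$$
\frac1n\sum_k\chi(\lambda_k,\eta_k)=\E\chi(\zeta,\zeta')+o_P(1)
$$
for every bounded continuous $\chi$. By Lemma \ref{lem:exp}, applied to $X$ and to $Y$, this extends to continuous $\chi$ of polynomial growth. Wick's formula gives $\E\zeta^\ell\overline{\zeta'}^{\,m}=m!\,\beta^m\one_{\{\ell=m\}}$, and \eqref{eq:lln} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS17} K. Adhikari and K. Saha, \emph{Fluctuations of eigenvalues of patterned random matrices}, J. Math. Phys. \textbf{58} (2017), no.~6.

\bibitem{AS18} K. Adhikari and K. Saha, \emph{Universality in the fluctuation of eigenvalues of random circulant matrices}, Statist. Probab. Lett. \textbf{138} (2018), 1--8; arXiv:1708.02726.

\bibitem{BC} V. Bally and L. Caramellino, \emph{Total variation distance between stochastic polynomials and invariance principles}, Ann. Probab. \textbf{47} (2019), 3762--3811.

\bibitem{BCG} C. Bordenave, D. Chafa\"{\i} and D. Garc\'{\i}a-Zelada, \emph{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Related Fields \textbf{182} (2022), 1163--1181.

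\bibitem{chatterjee} S. Chatterjee, \emph{Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields \textbf{143} (2009), 1--40.

\bibitem{DLS} Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina, \emph{Local properties of distributions of stochastic functionals}, Amer. Math. Soc., Providence, 1998.

\bibitem{FS} G. Fa\"y and P. Soulier, \emph{The periodogram of an i.i.d.\ sequence}, Stochastic Process. Appl. \textbf{92} (2001), 315--343.

\bibitem{JR} I. Jana and S. Rani, \emph{Spectrum of random matrices with exploding moments}, arXiv:2604.26499.

\bibitem{KMS} K. Kumar, S. N. Maurya and K. Saha, \emph{A unified approach to fluctuations of LES of time-dependent generalized patterned random matrices}, arXiv:2611.06686.

\bibitem{MS19} S. N. Maurya and K. Saha, \emph{Process convergence of fluctuations of linear eigenvalue statistics of random circulant matrices}, arXiv:1909.00686.

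\bibitem{MS20a} S. N. Maurya and K. Saha, \emph{Fluctuation of linear eigenvalue statistics of reverse circulant matrices with independent entries}, arXiv:2005.00984.

\bibitem{MS20b} S. N. Maurya and K. Saha, \emph{Fluctuation of eigenvalues of symmetric circulant matrices with independent entries}, arXiv:2004.11294.

\bibitem{meckes} M. W. Meckes, \emph{Some results on random circulant matrices}, arXiv:0902.2472.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. \textbf{171} (2010), 295--341.

\bibitem{NP} I. Nourdin and G. Poly, \emph{An invariance principle under the total variation distance}, arXiv:1310.4266.

\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem{rotar} V. I. Rotar', \emph{Limit theorems for polylinear forms}, J. Multivariate Anal. \textbf{9} (1979), 511--530.

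\bibitem{shcherbina} M. Shcherbina, \emph{Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices}, J. Math. Phys. Anal. Geom. \textbf{7} (2011), 176--192.

\bibitem{zhu} K. Zhu, \emph{Analysis on Fock spaces}, Graduate Texts in Mathematics, vol.~263, Springer, 2012.

\end{thebibliography}

\end{document}
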